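\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\sgn}{\operatorname{sign}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\eps}{\varepsilon}

\title{\textbf{A Short Proof of Benign Overfitting at KKT Points\\ of Linear Classifiers and Leaky ReLU Networks}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Frei, Vardi, Bartlett and Srebro proved that, for two families of high-dimensional distributions with label noise, every KKT point of the max-margin problem for a linear classifier or a two-layer leaky ReLU network overfits benignly, and that gradient flow on the network converges in direction to such a point. We give a short, self-contained proof. One deterministic lemma, which compares each example with the example of largest weight, gives both the structure of the KKT points and the convergence of gradient flow. One probabilistic lemma, which reduces all nearly uniform averages of the data to a single i.i.d.\ sum, serves both families of distributions. The hypotheses are no stronger than the original ones. The tolerated noise rate for networks with leaky slope $\gamma$ improves from $0.49\gamma^2$ to any constant below $1/2$.
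\end{abstract}

\section{Introduction}

A classifier overfits benignly if it fits every training label, including the corrupted ones, while its test error stays close to the noise rate. Frei, Vardi, Bartlett and Srebro \cite{FVBS23} derived this behavior from the Karush--Kuhn--Tucker (KKT) conditions for margin maximization. Their result has two halves. On nearly orthogonal data, a KKT point classifies like a nearly uniform average of the vectors $y_ix_i$ (their Propositions 3.3 and 3.4). For sub-Gaussian and for clustered inputs, every such average overfits benignly (their Theorems 4.2 and 5.2).

The original proof goes through thirteen auxiliary lemmas. One of them imports the linear decision boundary and the convergence of gradient flow from \cite{FVBSH23}, where the convergence rests in turn on the general theory of homogeneous networks \cite{LL20,JT20}.

We prove both halves, and their corollaries, with two auxiliary lemmas in place of these. We use no earlier result on implicit bias or benign overfitting. The outside tools are the calculus rules for subgradients and the inequalities of Hoeffding and Bernstein. The savings come from two observations.
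\begin{enumerate}
\item Every signed preactivation is bounded below in terms of a \emph{difference of margins} (Lemma~\ref{lem:compare}). At a KKT point this difference is nonnegative. Along gradient flow the same inequality holds for the time derivatives, and can be integrated. So one lemma handles the linear model, the network and the dynamics.
\item The least favorable weights in a nearly uniform average can be chosen \emph{one example at a time} (Lemma~\ref{lem:vote}). What remains is an i.i.d.\ sum. We never have to count flipped labels or cluster sizes, or to split the sample into groups.
\end{enumerate}
The shorter argument also loses less. The noise tolerance no longer depends on the leaky slope, and in the sub-Gaussian setting one assumption and one logarithmic factor disappear.

\subsection*{Related work}

\paragraph{Benign overfitting.}
The two distributions, the notion of a $\tau$-uniform vector, and the division into a deterministic and a probabilistic half are all from \cite{FVBS23}. Mixtures of two opposite clusters were treated earlier in \cite{CL21} for linear classifiers and in \cite{FCB22} for smooth leaky networks. Later work goes beyond near-orthogonality for such mixtures. Karhadkar et al.\ \cite{KGMMN24} use approximate margin maximization to allow $d=\Omega(n)$, with Gaussian clusters and a noise fraction $O(\gamma^2)$. Hashimoto, Volgushev and Zwiernik \cite{HVZ25} treat linear classifiers under weak moment assumptions, and Hashimoto \cite{Has26} treats networks without label noise. These results do not contain the theorems of \cite{FVBS23}, and we know of no other proof of those theorems.

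\paragraph{Implicit bias.}
Directional convergence to a KKT point is due to \cite{SHNGS18} for linear models, and to \cite{LL20,JT20} for homogeneous networks once the loss is small. The identities \eqref{eq:euler} below are standard in that work. Arguing from the largest multiplier on nearly orthogonal data is an idea of \cite{VYS22,FVBSH23}. The passage from a common activation pattern to a linear boundary appears in \cite{SBG21,FVBSH23}. For gradient descent from small initialization, Kou, Chen and Gu \cite{KCG23} show that the activation pattern stabilizes and that differences of margins stay bounded, the latter being a form of the loss ratio bound of \cite{CL21,FCB22}. Hashimoto \cite{Has26} obtains directional convergence by reducing to a linear model once the pattern is fixed. Our treatment of gradient flow passes through these same stages. Our contribution there is to get them, from any initialization, out of the lemma already used for KKT points.

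\section{Preliminaries}

\paragraph{Notation.}
Vectors carry the Euclidean norm and inner product, and matrices the Frobenius ones. The $a$-th coordinate of $v$ is $[v]_a$, and $[n]=\{1,\dots,n\}$. We set $\sgn(t)=1$ for $t>0$ and $\sgn(t)=-1$ otherwise. The sub-Gaussian norm is $\|X\|_{\psi_2}=\inf\{t>0:\E e^{X^2/t^2}\le2\}$.

\paragraph{The setting.}
An input $x\in\R^d$ has a clean label $\tilde y\in\{\pm1\}$ and an observed label $y=\xi\tilde y$. The sign $\xi$ is independent of everything else and equals $-1$ with probability $\eta<1/2$. The sample $(x_i,y_i)_{i\in[n]}$ consists of independent copies of $(x,y)$. A function $F$ \emph{interpolates} if $y_iF(x_i)>0$ for all $i$. Its test error is $\err(F)=\P(y\ne\sgn F(x))=\eta+(1-2\eta)\P(\tilde y\neq\sgn F(x))$, so
\begin{equation}\label{eq:err}
\eta\le\err(F)\le\eta+\P\big(\tilde yF(x)\le0\big).
\end{equation}
We identify a vector $u$ with the function $\ip u\cdot$.

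For $W\in\R^{m\times d}$ with rows $w_j$, let
\[
f(x;W)=\sum_{j=1}^m a_j\phi(\ip{w_j}x),\qquad \phi(t)=\max(\gamma t,t).
\]
In the \emph{network model}, $\gamma\in(0,1)$, the width $m$ is even, and each of the values $\pm1/\sqrt m$ is taken by half of the $a_j$. The \emph{linear model} is the case $m=a_1=\gamma=1$. Every statement below applies to both models. With margins $M_i(W)=y_if(x_i;W)$, the max-margin problem is
\begin{equation}\label{eq:mm}
\min_W\|W\|^2\quad\text{subject to}\quad M_i(W)\ge1\ \text{ for all }i\in[n].
\end{equation}
Let $\partial^\circ$ be the Clarke subdifferential, that is, the convex hull of the limits of nearby gradients. A feasible $W$ is a \emph{KKT point} if $W\in\sum_ig_i\,\partial^\circ M_i(W)$ for some $g_i\ge0$ such that $M_i(W)=1$ whenever $g_i>0$. In the linear model the max-margin classifier is a KKT point, because the constraints are affine.

Let $\widehat L(W)=\frac1n\sum_i\ell(M_i(W))$, where $\ell(t)=e^{-t}$ or $\ell(t)=\log(1+e^{-t})$. A \emph{gradient flow} is a locally absolutely continuous curve $(W(t))_{t\ge0}$ with $\dot W\in-\partial^\circ\widehat L(W)$ for almost every $t$. Its starting point is arbitrary. It \emph{converges in direction} to $W^*$ if $W(t)/\|W(t)\|\to W^*/\|W^*\|$.

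\section{KKT Points and Gradient Flow for Nearly Orthogonal Data}\label{sec:kkt}

This section is deterministic. Put
\[
R_{\min}=\min_i\|x_i\|,\qquad R_{\max}=\max_i\|x_i\|,\qquad \rho=\max_i\sum_{l\ne i}|\ip{x_i}{x_l}|.
\]

\begin{definition}
The sample is \emph{nearly orthogonal} if $3\rho<\gamma^3R_{\min}^2$. In that case we write $\tau_*=R_{\max}^2/(R_{\min}^2-2\rho)$.
\end{definition}

\begin{definition}[\cite{FVBS23}]
A vector $u$ is \emph{$\tau$-uniform} if $u=\sum_is_iy_ix_i$ with all $s_i>0$ and $\max_is_i\le\tau\min_is_i$.
\end{definition}

\begin{proposition}\label{prop:kkt}
If the sample is nearly orthogonal, then for every KKT point $W$ of \eqref{eq:mm} there is a $\tau_*$-uniform $u$ such that $\sgn f(x;W)=\sgn\ip ux$ for all $x\in\R^d$. In the linear model, $u=w_1$.
\end{proposition}

\begin{proposition}\label{prop:flow}
If the sample is nearly orthogonal, then every gradient flow converges in direction to a KKT point of \eqref{eq:mm}.
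\end{proposition}

Both are proved in Appendix~\ref{app:kkt}. They contain Propositions 3.3 and 3.4 of \cite{FVBS23}. The hypothesis there is $R_{\min}^2\ge pR^2n\max_{i\ne l}|\ip{x_i}{x_l}|$, with $R=R_{\max}/R_{\min}$ and $p\ge3\gamma^{-3}$. Since $\rho$ is a sum of only $n-1$ terms, this gives $\rho<R_{\min}^2/(pR^2)$. Hence the sample is nearly orthogonal, and
\[
\tau_*\le R^2\Big(1+\frac2{pR^2-2}\Big).
\]
This is their bound for the linear model. Their bound for networks is larger by a factor of at least $\gamma^{-2}$.

For both distributions we will control the sample through one condition on its Gram matrix, for a suitable $D>0$ and a small $\eps>0$:
\begin{equation}\label{eq:gram}
\big|\ip{x_i}{x_l}-D\,\mathbf 1\{i=l\}\big|\le\eps D/n\qquad\text{for all }i,l\in[n].
\end{equation}

\section{Benign Overfitting with Sub-Gaussian Inputs}\label{sec:sg}

Let $x=\Sigma^{1/2}z$, where $\Sigma=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$ is positive definite. The coordinates of $z$ are independent, with mean $0$, variance $1$ and sub-Gaussian norm at most $\sigma$. We assume that $\P(|[z]_1|\le t)\le\beta t$ for all $t\ge0$. The clean label is $\tilde y=\sgn([x]_1)$. Write $\Sigma_{2:d}=\operatorname{diag}(\lambda_2,\dots,\lambda_d)$. Given $\delta\in(0,1/2)$ and $C>1$, the assumptions are:
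\begin{enumerate}[label=(S\arabic*),leftmargin=*]
\item\label{s1} $n\ge C\log(6/\delta)$.
\item\label{s2} $\tr(\Sigma)\ge Cn\sqrt{\tr(\Sigma^2)}\,\log(6n^2/\delta)$.
\end{enumerate}
These are (SG1) and (SG3) of \cite{FVBS23}. Their stable rank assumption (SG2) is not needed. The proofs for this section are in Appendix~\ref{app:sg}.

\begin{lemma}\label{lem:sg}
Let $\eps>0$, and let $C$ be large enough in terms of $\eps$ and $\sigma$. Under \ref{s2}, condition \eqref{eq:gram} holds with $D=\tr(\Sigma)$ with probability at least $1-\delta$.
\end{lemma}

\begin{theorem}\label{thm:sg}
Let $\tau\ge1$, $\Delta>0$ and $\eta\le\frac1{1+\tau}-\Delta$, and let $C$ be large enough in terms of $\tau,\Delta,\sigma,\beta$. Under \ref{s1} and \ref{s2}, with probability at least $1-2\delta$, every $\tau$-uniform $u$ interpolates and satisfies
\[
\eta\le\err(u)\le\eta+\frac{2\beta^2}\Delta\cdot\frac{\sqrt{\tr(\Sigma_{2:d}^2)}}{\lambda_1}.
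\]
\end{theorem}

Thus the overfitting is benign when $\tr(\Sigma_{2:d}^2)=o(\lambda_1^2)$. Theorem 4.2 of \cite{FVBS23} follows, since it makes the stronger assumption $\eta\le\frac1{2\tau}-\Delta$ and has an extra logarithmic factor in its bound. Combining the theorem with Section~\ref{sec:kkt} gives the result for trained models.

\begin{corollary}\label{cor:sg}
Let $\eta\le\eta_0<1/2$. There are $C=C(\eta_0,\sigma,\beta,\gamma)$ and $C'=C'(\eta_0,\beta)$ such that under \ref{s1} and \ref{s2} the following holds with probability at least $1-3\delta$. For every KKT point $W$ of \eqref{eq:mm}, the function $f(\cdot;W)$ interpolates and
\[
\eta\le\err(f(\cdot;W))\le\eta+C'\sqrt{\tr(\Sigma_{2:d}^2)}\big/\lambda_1,
\]
and every gradient flow converges in direction to such a point.
\end{corollary}

The Gaussian example of \cite{FVBS23} has $\Sigma=\operatorname{diag}(d^\zeta,1,\dots,1)$ with $\zeta\in(1/2,1)$, and we may take $\beta=1$. Here $\tr(\Sigma)\ge d$ and $\tr(\Sigma^2)\le2d^{2\zeta}$. So \ref{s2} holds once $d^{1-\zeta}\ge\sqrt2\,Cn\log(6n^2/\delta)$, and the error bound is at most $\eta+C'd^{1/2-\zeta}$.

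\section{Benign Overfitting with Clustered Inputs}\label{sec:cl}

Fix $k\ge2$ means $\mu^{(1)},\dots,\mu^{(k)}\in\R^d$ with labels $\tilde y^{(1)},\dots,\tilde y^{(k)}\in\{\pm1\}$. Draw $q$ uniformly from $[k]$, and set $x=\mu^{(q)}+z$ and $\tilde y=\tilde y^{(q)}$. The vector $z$ is independent of $q$ and has $\E\|z\|^2=d$. Its coordinates are independent and centered, with sub-Gaussian norm at most $\sigma$. Given $\delta\in(0,1/2)$ and $C>1$, the assumptions are:
\begin{enumerate}[label=(C\arabic*),leftmargin=*]
\item\label{c1} $n\ge Ck^2\log(k/\delta)$.
\item\label{c2} $d\ge C\max\{n\max_r\|\mu^{(r)}\|^2,\ n^2\log(n/\delta)\}$.
\item\label{c3} $\min_r\|\mu^{(r)}\|\ge Ck$.
\item\label{c4} $\min_r\|\mu^{(r)}\|^2\ge Ck\max_{r\ne r'}|\ip{\mu^{(r)}}{\mu^{(r')}}|$.
\end{enumerate}
These are (CL1)--(CL4) of \cite{FVBS23}, with a factor $\sqrt{\log(2nk/\delta)}$ removed from the third. We allow any constant $\sigma$, so the normalization of the sub-Gaussian norm does not matter. The proofs for this section are in Appendix~\ref{app:cl}.

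\begin{lemma}\label{lem:cl}
Let $\eps>0$, and let $C$ be large enough in terms of $\eps$ and $\sigma$. Under \ref{c2}, condition \eqref{eq:gram} holds with $D=d$ with probability at least $1-\delta$.
\end{lemma}

\begin{theorem}\label{thm:cl}
Let $\tau\ge1$, $\Delta>0$ and $\eta\le\frac1{1+\tau}-\Delta$, and let $C,C'$ be large enough in terms of $\tau,\Delta,\sigma$. Under \ref{c1}--\ref{c4}, with probability at least $1-2\delta$, every $\tau$-uniform $u$ interpolates and satisfies
\begin{equation}\label{eq:clbound}
\eta\le\err(u)\le\eta+\exp\Big(-\frac{n\min_r\|\mu^{(r)}\|^4}{C'k^2d}\Big).
\end{equation}
\end{theorem}

This contains Theorem 5.2 of \cite{FVBS23}. The overfitting is benign when $n\min_r\|\mu^{(r)}\|^4/(k^2d)\to\infty$.

\begin{corollary}\label{cor:cl}
Let $\eta\le\eta_0<1/2$. There are $C=C(\eta_0,\sigma,\gamma)$ and $C'=C'(\eta_0,\sigma)$ such that under \ref{c1}--\ref{c4} the following holds with probability at least $1-3\delta$. For every KKT point $W$ of \eqref{eq:mm}, the function $f(\cdot;W)$ interpolates and its test error obeys the bounds in \eqref{eq:clbound}, and every gradient flow converges in direction to such a point.
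\end{corollary}

\section{Intuition for the proofs}

A KKT point and the velocity of a gradient flow are both nonnegative combinations of subgradients of the margins. In both, the largest coefficient belongs to an example of smallest margin. The reason is complementary slackness in the first case and convexity of the loss in the second. On nearly orthogonal data an example gets its margin mostly from its own coefficient. To keep up with the smallest margin, it therefore needs a coefficient comparable to the largest one. Its own term then decides the sign of each of its preactivations. As a result every example sees slope $1$ in half of the neurons and slope $\gamma$ in the other half, and so $\gamma$ cancels from the ratio of the coefficients.

For generalization, think of each example as casting a vote, which is wrong when its label is flipped. The worst weights in $[1,\tau]$ are $\tau$ on the wrong votes and $1$ on the right ones. The mean weighted vote is then proportional to $(1-\eta)-\tau\eta$, which is positive exactly when $\eta<1/(1+\tau)$. The true weights depend on the whole sample, but each worst weight depends on one example only, so Hoeffding's inequality applies. Nuisance terms can be charged to the votes themselves, and need no separate high-probability bounds.

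\section{Discussion}

In our bounds the leaky slope affects how close to orthogonal the data must be. It affects neither the noise tolerance nor the test error. This cancellation uses the equal numbers of positive and negative neurons. Like the original theorems, ours concern gradient flow and nearly orthogonal samples. It would be interesting to know whether a comparison as simple as Lemma~\ref{lem:compare} reaches the moderate dimensions of \cite{KGMMN24} or the strong signals of \cite{Has26}.

\appendix

\section{Proofs of Propositions~\ref{prop:kkt} and~\ref{prop:flow}}\label{app:kkt}

Given \emph{slopes} $\theta_{ij}\in[\gamma,1]$, let $\Phi_i\in\R^{m\times d}$ be the matrix whose $j$-th row is $a_j\theta_{ij}y_ix_i$. We call them \emph{slopes at $W$} if $\phi(\ip{w_j}{x_i})=\theta_{ij}\ip{w_j}{x_i}$ for all $i,j$. Equivalently, $\theta_{ij}$ is a subgradient of $\phi$ at $\ip{w_j}{x_i}$. By the sum and chain rules \cite[Section 2.3]{Cla83}, each element of $\partial^\circ M_i(W)$ has the form $\Phi_i$, and each element of $\partial^\circ\widehat L(W)$ has the form $\frac1n\sum_i\ell'(M_i(W))\Phi_i$, for some slopes at $W$. For any slopes at $W$,
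\begin{equation}\label{eq:euler}
M_i(W)=\ip{\Phi_i}W,\qquad\text{and along a gradient flow}\quad \dot M_i=\ip{\Phi_i}{\dot W}\ \text{ for a.e.\ }t.
\end{equation}
The first identity is immediate. For the second, fix a time $t>0$ at which $W$ and all $\phi(\ip{w_j}{x_i})$ are differentiable, and fix slopes at $W(t)$. As a function of time, $\phi(\ip{w_j}{x_i})-\theta_{ij}\ip{w_j}{x_i}$ is nonnegative and vanishes at $t$, so its derivative at $t$ is zero.

Define the signed preactivations $h_{ij}(W)=y_i\ip{w_j}{x_i}/a_j$, which are linear in $W$. Call $W$ \emph{aligned} if they are all positive. The aligned matrices form an open cone and share the same slopes, namely $\theta_{ij}=1$ if $a_jy_i>0$ and $\theta_{ij}=\gamma$ otherwise. In both models these \emph{aligned slopes} satisfy $\frac1m\sum_j\theta_{ij}^2=\kappa:=(1+\gamma^2)/2$ for every $i$.

\subsection{The comparison lemma}

\begin{lemma}\label{lem:compare}
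Let the sample be nearly orthogonal, so that $c_0:=\gamma^3R_{\min}^2-3\rho>0$. Take any slopes and any $g_1,\dots,g_n\ge0$, with maximum $G=g_b$. Put $V=\sum_lg_l\Phi_l$ and $\Gamma_i=\ip{\Phi_i-\Phi_b}V$. Then for all $i,j$:
\begin{enumerate}[label=(\alph*)]
\item $h_{ij}(V)\ge\gamma\Gamma_i+c_0G$;
\item if the slopes are the aligned ones, then $\Gamma_i\le\kappa R_{\max}^2\,(g_i-G/\tau_*)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that $\kappa_0\le\frac1m\sum_j\theta_{ij}^2\le\kappa_1$ for all $i$. We have $\ip{\Phi_i}{\Phi_l}=y_iy_l\ip{x_i}{x_l}\cdot\frac1m\sum_j\theta_{ij}\theta_{lj}$, so by Cauchy--Schwarz,
\begin{equation}\label{eq:kernel}
\kappa_0\|x_i\|^2\le\ip{\Phi_i}{\Phi_i}\le\kappa_1\|x_i\|^2,\qquad\sum_{l\ne i}|\ip{\Phi_i}{\Phi_l}|\le\kappa_1\rho.
\end{equation}
Hence $\ip{\Phi_i}V\le\kappa_1\|x_i\|^2g_i+\kappa_1\rho G$ and $\ip{\Phi_b}V\ge(\kappa_0R_{\min}^2-\kappa_1\rho)G$. Subtracting,
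\[
\Gamma_i\le\kappa_1\|x_i\|^2g_i-(\kappa_0R_{\min}^2-2\kappa_1\rho)G.
\]
Taking $\kappa_0=\kappa_1=\kappa$ gives (b). For arbitrary slopes we may take $\kappa_0=\gamma^2$ and $\kappa_1=1$, and then
\[
h_{ij}(V)=\sum_lg_l\theta_{lj}y_iy_l\ip{x_i}{x_l}\ge\gamma\|x_i\|^2g_i-\rho G\ge\gamma\Gamma_i+(\gamma^3R_{\min}^2-2\gamma\rho-\rho)G.
\]
Since $\gamma\le1$, this gives (a).
\end{proof}

\subsection{Proof of Proposition~\ref{prop:kkt}}

Write $W=\sum_lg_l\Phi_l$ with the KKT multipliers $g_l$, and apply Lemma~\ref{lem:compare} to $V=W$. Feasibility forces $W\ne0$, so $G>0$ and therefore $M_b(W)=1$. By \eqref{eq:euler}, $\Gamma_i=M_i(W)-1\ge0$. Part (a) now shows that $W$ is aligned, and then part (b) shows that $g_i\ge G/\tau_*$ for all $i$. Thus $u=\sum_ig_iy_ix_i$ is $\tau_*$-uniform.

In the linear model, $u=w_1$. In the network model, the row $w_j=a_j\sum_ig_i\theta_{ij}y_ix_i$ depends only on the sign of $a_j$. Calling its two values $w_+$ and $w_-$, we have
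\[
f(x;W)=\frac{\sqrt m}2\Big(\phi(\ip{w_+}x)-\phi(\ip{w_-}x)\Big),\qquad w_+-w_-=\frac{1+\gamma}{\sqrt m}\,u.
\]
As $\phi$ is strictly increasing, $\sgn f(x;W)=\sgn\ip ux$. \qed

\subsection{Proof of Proposition~\ref{prop:flow}}

For almost every $t$ we have $\dot W=\sum_lg_l\Phi_l$ with $g_l=-\ell'(M_l)/n>0$. Apply Lemma~\ref{lem:compare} to $V=\dot W$. Since $-\ell'$ is strictly decreasing, the largest weight $G=g_b$ belongs to an example whose margin is $M_*=\min_iM_i$. The function $M_*$ is locally absolutely continuous. For almost every $t$ we have $\dot M_b=\dot M_*$, because $M_b-M_*$ is nonnegative and vanishes at $t$. So by \eqref{eq:euler},
\[
\Gamma_i=\frac{\mathrm d}{\mathrm dt}(M_i-M_*)\qquad\text{for a.e.\ }t.
\]

\paragraph{The flow becomes aligned.}
We have $\int_0^\infty G=\infty$. Otherwise the bound $\|\dot W\|\le nR_{\max}G$ would keep $W$ bounded, and then $G$ would be bounded away from zero, a contradiction. Integrating (a) and using $M_i-M_*\ge0$ gives
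\[
h_{ij}(W(t))\ge h_{ij}(W(0))-\gamma(M_i-M_*)(0)+c_0\int_0^tG\ \longrightarrow\ \infty.
\]
So $W(t)$ is aligned from some time $t_0$ on. From then on the $\Phi_i$ are constant, and the margins $M_i=\frac1m\sum_j\theta_{ij}h_{ij}(W)$ are positive and tend to infinity.

\paragraph{The margins stay together.}
Both losses satisfy $e^{-s}/2\le-\ell'(s)\le e^{-s}$ for $s\ge0$. Hence $g_i/G\le2e^{-(M_i-M_*)}$ for $t\ge t_0$. By (b), the gap $M_i-M_*$ has negative derivative at almost every such time at which it exceeds $\log(2\tau_*)$. The gap is therefore bounded, and $M_i/M_*\to1$.

\paragraph{The limit.}
For $t\ge t_0$ we have $W(t)=W(t_0)+\sum_lv_l(t)\Phi_l$, where $v_l(t)=\int_{t_0}^tg_l\ge0$. The vector of margins is thus $M(t)=M(t_0)+Hv(t)$, where $H_{il}=\ip{\Phi_i}{\Phi_l}$. By \eqref{eq:kernel} with $\kappa_0=\kappa_1=\kappa$, the matrix $H$ is strictly diagonally dominant, and so invertible. Dividing by $M_*(t)$, we get
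\[
\frac{v(t)}{M_*(t)}\to g^*:=H^{-1}(1,\dots,1)^\top,\qquad\frac{W(t)}{M_*(t)}\to W^*:=\sum_lg_l^*\Phi_l,
\]
with all $g_l^*\ge0$. By homogeneity and continuity, $M_i(W^*)=1$ for every $i$. Also $\Phi_i\in\partial^\circ M_i(W^*)$, since $W^*$ is a limit of aligned matrices, at which $\nabla M_i=\Phi_i$. So $W^*$ is a KKT point, and the flow converges to it in direction. \qed

\section{Tools for Uniform Vectors}\label{app:tools}

\subsection{Standard concentration inequalities}

We use the following facts from \cite[Sections 2.5--2.8]{Ver18}, in which $c,K>0$ are absolute constants. The sub-Gaussian norm is a norm, is monotone in $|X|$, and satisfies $\E|X|\le\|X\|_{\psi_2}\le2\|X\|_\infty$. Let $v\ne0$ be a fixed vector, and let all the variables $X_a,X_a'$ have sub-Gaussian norm at most $\sigma$.
\begin{description}
\item[Hoeffding.] If the $X_a$ are independent and $S=\sum_a[v]_a(X_a-\E X_a)$, then $\|S\|_{\psi_2}\le K\sigma\|v\|$, and $\P(S\ge t)\le\exp(-ct^2/(\sigma^2\|v\|^2))$ for all $t\ge0$.
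\item[Bernstein.] If the pairs $(X_a,X_a')$ are independent of one another and $S=\sum_a[v]_aX_aX_a'$, then for each $L>0$, with probability at least $1-2e^{-L}$, we have $|S-\E S|\le K\sigma^2(\|v\|\sqrt L+\|v\|_\infty L)$.
\end{description}
Bernstein's inequality allows $X_a'=X_a$, so it covers the diagonal and off-diagonal entries of a Gram matrix alike.

\subsection{Interpolation and the voting lemma}

Positive rescaling does not change a classifier. From now on we therefore write each $\tau$-uniform vector as $u=\sum_is_iy_ix_i$ with $s\in[1,\tau]^n$. If \eqref{eq:gram} holds with $\eps=1/(2\tau)$, then $|y_i\ip u{x_i}-s_iD|\le D/2$ for all $i$. In that case,
\begin{equation}\label{eq:interp}
u\text{ interpolates},\qquad\text{and}\qquad\|u\|^2=\sum_is_iy_i\ip u{x_i}\le2\tau^2nD.
\end{equation}

\begin{lemma}\label{lem:vote}
Let $\tau\ge1$, $\Delta>0$ and $\eta\le\frac1{1+\tau}-\Delta$. Let $T=\xi A+B$, where $A\ge0$ is independent of the label flip $\xi$, and $B$ is arbitrary. Suppose that $\E A\ge\alpha>0$, $\E|B|\le\Delta\alpha$ and $\|T\|_{\psi_2}\le\nu$. If $T_1,\dots,T_n$ are independent copies of $T$, then with probability at least $1-\exp\big(-cn\Delta^2\alpha^2/(4\tau^2\nu^2)\big)$,
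\[
\sum_is_iT_i\ge n\Delta\alpha/2\qquad\text{for all }s\in[1,\tau]^n.
\]
\end{lemma}

\begin{proof}
Let $\omega(t)=\min(t,\tau t)$. Then $\sum_is_iT_i\ge\sum_i\omega(T_i)$ for all $s\in[1,\tau]^n$. Since $\omega$ is $\tau$-Lipschitz and $\omega(0)=0$, we have $\|\omega(T)\|_{\psi_2}\le\tau\nu$ and
\[
\E\,\omega(T)\ge\E\,\omega(\xi A)-\tau\E|B|=(1-\eta-\tau\eta)\E A-\tau\E|B|\ge(1+\tau)\Delta\alpha-\tau\Delta\alpha=\Delta\alpha.
\]
Apply Hoeffding's inequality to $-\sum_i\omega(T_i)$ with $t=n\Delta\alpha/2$.
\end{proof}

\section{Proofs for Sub-Gaussian Inputs}\label{app:sg}

\subsection{Proof of Lemma~\ref{lem:sg}}

The sum $\ip{x_i}{x_l}=\sum_a\lambda_a[z_i]_a[z_l]_a$ has mean $\tr(\Sigma)\mathbf 1\{i=l\}$. Apply Bernstein's inequality with $L=\log(6n^2/\delta)\ge1$ to each of the $n^2$ pairs. With probability at least $1-\delta$, all the deviations are at most $2K\sigma^2\sqrt{\tr(\Sigma^2)}\,L$. By \ref{s2}, this is at most $(2K\sigma^2/C)\tr(\Sigma)/n$. \qed

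\subsection{Proof of Theorem~\ref{thm:sg}}

By Lemma~\ref{lem:sg} and \eqref{eq:interp}, with probability at least $1-\delta$ every $\tau$-uniform vector interpolates. For the test error, note that $d\ge2$ by \ref{s2}, and define the seminorm
\[
N(v)=\Big(\sum_{a\ge2}\lambda_a[v]_a^2\Big/\tr(\Sigma_{2:d}^2)\Big)^{1/2}.
\]
The variable $N(x)^2$ is a convex combination of the $[z]_a^2$. So Jensen's inequality gives $\E N(x)\le1$ and $\|N(x)\|_{\psi_2}\le\sigma$. Put $\alpha=1/(2\beta)$. Then $1\ge\E|[z]_1|\ge\int_0^{1/\beta}(1-\beta t)\,\mathrm dt=\alpha$. Lemma~\ref{lem:vote} therefore applies, with $\nu=2\sigma$, to
\[
T=\frac{y[x]_1}{\sqrt{\lambda_1}}-\Delta\alpha N(x)=\xi\,|[z]_1|-\Delta\alpha N(x).
\]
By \ref{s1}, with probability at least $1-\delta$ we have $\sum_is_iT_i>0$ for all $s\in[1,\tau]^n$. Then every $\tau$-uniform $u$ satisfies
\begin{equation}\label{eq:cone}
\frac{[u]_1}{\sqrt{\lambda_1}}>\Delta\alpha\sum_is_iN(x_i)\ge\Delta\alpha N(u)\ge0.
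\end{equation}
For a test point, $\tilde y\ip ux=\sqrt{\lambda_1}[u]_1|[z]_1|+\tilde yS$, where $S=\sum_{a\ge2}[u]_a[x]_a$. The variable $S$ is independent of $[z]_1$, and $\E S^2=N(u)^2\tr(\Sigma_{2:d}^2)$. Conditioning on $S$ and then using \eqref{eq:cone}, we get
\[
\P(\tilde y\ip ux\le0)\le\P\Big(|[z]_1|\le\frac{|S|}{\sqrt{\lambda_1}[u]_1}\Big)\le\frac{\beta\,\E|S|}{\sqrt{\lambda_1}[u]_1}\le\frac\beta{\Delta\alpha}\cdot\frac{\sqrt{\tr(\Sigma_{2:d}^2)}}{\lambda_1}.
\]
The theorem follows from \eqref{eq:err}. \qed

\subsection{Proof of Corollary~\ref{cor:sg}}

Put $\Delta=(1/2-\eta_0)/2$, and define $\tau>1$ by $\frac1{1+\tau}=\eta_0+\Delta$. Choose $\eps>0$ so small that $3\eps<\gamma^3(1-\eps)$ and $(1+\eps)/(1-3\eps)\le\tau$. Condition \eqref{eq:gram} gives $R_{\min}^2\ge(1-\eps)D$, $R_{\max}^2\le(1+\eps)D$ and $\rho\le\eps D$. So it makes the sample nearly orthogonal, with $\tau_*\le\tau$. For large $C$, the events of Lemma~\ref{lem:sg} and Theorem~\ref{thm:sg} both hold with probability at least $1-3\delta$. Every KKT point interpolates, being feasible, and by Proposition~\ref{prop:kkt} it has the test error of a $\tau$-uniform vector. Proposition~\ref{prop:flow} gives the convergence. \qed

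\section{Proofs for Clustered Inputs}\label{app:cl}

\subsection{Proof of Lemma~\ref{lem:cl}}

Write $x_i=\mu^{(q_i)}+z_i$ and condition on the $q_i$. Let $L=\log(4n^2/\delta)\le3\log(n/\delta)$, and let $O(\cdot)$ hide factors that depend only on $\sigma$. By the inequalities of Bernstein and Hoeffding, with probability at least $1-4n^2e^{-L}=1-\delta$, for all $i,l$,
\[
\ip{z_i}{z_l}=d\,\mathbf 1\{i=l\}+O(\sqrt{dL}+L),\qquad\ip{\mu^{(q_i)}}{z_l}=O(\|\mu^{(q_i)}\|\sqrt L).
\]
By \ref{c2}, $L\le3d/(Cn^2)$ and $\max_r\|\mu^{(r)}\|^2\le d/(Cn)$. So both error terms, and also $\ip{\mu^{(q_i)}}{\mu^{(q_l)}}$, are $O(d/(n\sqrt C))$. Expanding $\ip{x_i}{x_l}$ gives \eqref{eq:gram} for large $C$. \qed

\subsection{Proof of Theorem~\ref{thm:cl}}

By Lemma~\ref{lem:cl}, with probability at least $1-\delta$ every $\tau$-uniform $u$ satisfies \eqref{eq:interp} with $D=d$. Fix $r\in[k]$, and define $T$ and $B$ by
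\[
T=\frac{\tilde y^{(r)}\ip{yx}{\mu^{(r)}}}{\|\mu^{(r)}\|^2}=\xi\,\mathbf 1\{q=r\}+B.
\]
By \ref{c4}, $|B|\le1/(Ck)+|\ip z{\mu^{(r)}}|/\|\mu^{(r)}\|^2$. By Hoeffding's inequality and \ref{c3}, for large $C$,
\[
\E|B|\le\|B\|_{\psi_2}\le\frac{2+K\sigma}{Ck}\le\frac\Delta k.
\]
So Lemma~\ref{lem:vote} applies with $\alpha=1/k$ and $\nu=3$, and by \ref{c1} its failure probability is at most $\delta/k$. Hence, with probability at least $1-\delta$,
\[
\tilde y^{(r)}\ip u{\mu^{(r)}}\ge\frac{n\Delta\|\mu^{(r)}\|^2}{2k}\qquad\text{for all $r\in[k]$ and all $\tau$-uniform $u$.}
\]
For a test point from cluster $r$, apply Hoeffding's inequality to $-\tilde y^{(r)}\ip uz$ and use $\|u\|^2\le2\tau^2nd$:
\[
\P\big(\tilde y\ip ux\le0\mid q=r\big)\le\exp\Big(-\frac{c\ip u{\mu^{(r)}}^2}{\sigma^2\|u\|^2}\Big)\le\exp\Big(-\frac{c\Delta^2}{8\sigma^2\tau^2}\cdot\frac{n\|\mu^{(r)}\|^4}{k^2d}\Big).
\]
Averaging over $r$ and using \eqref{eq:err} proves the theorem. \qed

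\subsection{Proof of Corollary~\ref{cor:cl}}

Repeat the proof of Corollary~\ref{cor:sg}, with Lemma~\ref{lem:cl} and Theorem~\ref{thm:cl} in place of Lemma~\ref{lem:sg} and Theorem~\ref{thm:sg}. \qed

\end{document}
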